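\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xspace}{\mathcal{X}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\Mtil}{\widetilde{M}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\TV}{\mathsf{d_{TV}}}
\newcommand{\tmix}{\mathsf{t_{mix}}}
\newcommand{\Wingit}{\textsc{WingIt}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\begin{document}

\begin{center}
{\bf{\LARGE{Estimating stationary mass, all frequencies at once}}}

\vspace*{.2in}

Claude. Autonomous unpublished manuscript

\vspace*{.2in}
\end{center}

\begin{abstract}
Consider $n$ consecutive observations of an $\alpha$-mixing process on a finite state space of any size, and the task of estimating, for every $\zeta$, the stationary mass of the symbols seen exactly $\zeta$ times. The main theorem of Nakul, Muthukumar and Pananjady (2025) states that a hybrid of the \Wingit{} and plug-in estimators has total variation risk $\mathcal{O}(n^{-1/6}\sqrt{\tau \log n})$ once its window size $\tau$ exceeds a suitable mixing time. We give a short, self-contained proof for the same estimator under the same hypotheses, and obtain the bound $16\, n^{-1/6}\sqrt{\tau}$. The proof hashes the state space down to polynomial size and then computes one second moment for each of the two estimators. It uses neither concentration inequalities nor blocking.
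\end{abstract}

\section{Introduction}

How much probability does a source place on the symbols that appear exactly $\zeta$ times in a sample of length $n$? Estimation of this random quantity, denoted by $M^{\pi}_{\zeta}$, goes back to \citet{good}, and finite-sample guarantees for i.i.d.\ data were given by \citet{mcallester}. The Good--Turing estimator is accurate for small $\zeta$ and the plug-in estimator for large $\zeta$, which led to hybrids of the two \citep{drukh,acharya,orlitsky}. For i.i.d.\ data, such a hybrid estimates the whole vector $(M^{\pi}_{\zeta})_{\zeta=0}^n$ in total variation at the rate $\widetilde{\mathcal{O}}(n^{-1/6})$, whatever the size of the alphabet \citep{acharya}.

Temporal dependence biases the Good--Turing estimator. For Markov chains, \citet{pananjady} corrected the bias with the \Wingit{} estimator, which leaves out a window around each observation. \citet{nakul} combined \Wingit{} with the plug-in estimator, and their main theorem extends the rate $\widetilde{\mathcal{O}}(n^{-1/6})$ to exponentially $\alpha$-mixing processes. Their argument bounds the error at each frequency separately, through two propositions and eleven supporting lemmas. For large frequencies it develops Bernstein and self-normalized inequalities by blocking. For small frequencies it develops bounds that adapt to $\pi$, so that they can later be summed.

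We know of no other proof of this theorem. Subsequent work has treated the missing mass of Markov chains \citep{skorski}, scalar next-token functionals of $\beta$-mixing processes that admit a Marton coupling \citep{nexttoken}, and general data-dependent events under i.i.d.\ sampling \citep{feldman}. These results concern one scalar at a time, and assume more than $\alpha$-mixing.

In this paper, we show that the theorem has an elementary proof of about two pages. The main change is to sum over frequencies before bounding anything.

\subsection*{Contributions and organization}

Theorem~\ref{thm:main} recovers the guarantee of \citet{nakul} without its logarithmic factor. Its proof has three ingredients.
\begin{itemize}
\item \textbf{Large frequencies.} At most $n/k$ symbols appear $k$ or more times. The Cauchy--Schwarz inequality therefore reduces the plug-in error to the variance of the empirical distribution.
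\item \textbf{Small frequencies.} The squared $\ell_2$ error of \Wingit{} is a signed sum of probabilities that two counts coincide. We compare these probabilities by deleting one window, swapping one symbol, and restoring the window.
\item \textbf{Mixing.} After a random hash, the state space has at most $n^{4/3}$ elements. Every event we need then splits into polynomially many product events, to which the definition of $\alpha$-mixing applies directly.
\end{itemize}

The devices behind these steps have a history. Deleting and swapping is the classical stability argument for leave-one-out estimates \citep{rogers,devroye,bousquet}, applied to Good--Turing by \citet{feldman}. Its windowed form, including the observation that few windows can alter a small count, comes from \citet{pananjady} and is also used by \citet{nakul} and \citet{skorski}. Writing an $\ell_2$ distance through collision probabilities is standard in distribution testing \citep{batu}. The collision bound for a random hash is equally standard \citep{carter}, and the principle that $\alpha$-mixing suffices to decouple a variable with few values appears in \citet{bradley}. Our contribution is to combine these devices on the whole error vector. The proof invokes no result from these papers.

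Sections~\ref{sec:setup} and~\ref{sec:estimator} recall the problem and the estimator. We state the theorem and two supporting propositions in Section~\ref{sec:results}, prove all three in Section~\ref{sec:proofs}, and close with a discussion in Section~\ref{sec:discussion}.

\subsection*{Notation}

Write $[n] = \{1,\ldots,n\}$ and $a \wedge b = \min\{a,b\}$. For $S \subseteq [n]$, let $X_S = (X_t)_{t \in S}$ and $N_x(S) = \#\{t \in S : X_t = x\}$, and abbreviate $N_x = N_x([n])$. Vectors of masses are indexed by $\{0,1,\ldots,n\}$, and $e(\zeta)$ is the standard basis vector with a one in position $\zeta$.

\section{Background and problem formulation}\label{sec:setup}

We work in the setting of \citet{nakul}.

\subsection{Model for the stochastic process}

Let $(X_t)_{t \geq 1}$ be a stationary process on a finite set $\Xspace$ with marginal law $\pi$, of which we observe $X^n = (X_1,\ldots,X_n)$. Its $\alpha$-mixing coefficients are
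\begin{align}\label{eq:alpha}
\alpha(\tau) := \sup_{t \geq 1}\, \sup \big\{ |\PP(A \cap B) - \PP(A)\PP(B)| : A \in \sigma(X_s : s \leq t),\ B \in \sigma(X_s : s \geq t+\tau) \big\},
\end{align}
and its mixing time is $\tmix(\epsilon) := \min\{\tau \geq 1 : \alpha(\tau) \leq \epsilon\}$. The process is exponentially $\alpha$-mixing if $\alpha(\tau) \leq \mu\rho^{\tau}$ for some $\mu > 0$ and $\rho \in (0,1)$, in which case all its mixing times are finite. Since $\alpha(\cdot)$ is nonincreasing, $\tau \geq \tmix(\epsilon)$ implies $\alpha(\tau) \leq \epsilon$.

\subsection{The vector of count probabilities}

The estimand is the random probability vector
\begin{align}\label{eq:target}
M = M^{\pi}(X^n) := \sum_{x \in \Xspace} \pi_x\, e(N_x),
\end{align}
whose entry $M_{\zeta}$ is the stationary mass of the symbols seen exactly $\zeta$ times. The risk of an estimator $\Mhat$ is $\mathcal{R}_n(M^{\pi},\Mhat) := \EE[\TV(M,\Mhat)]$, where $\TV(p,q) = \frac12\|p-q\|_1$.

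\section{Methodology}\label{sec:estimator}

Fix an integer window size $\tau \geq 1$. For $j \in [n]$, let $\Dset_j = \{t \in [n] : |t-j| < \tau\}$ be the window around $j$, and let $\Iset_j = [n] \setminus \Dset_j$. Each index lies in fewer than $2\tau$ windows. The \Wingit{} and plug-in estimators are, respectively,
\begin{align}\label{eq:estimators}
W := \frac1n \sum_{j=1}^n e\big(N_{X_j}(\Iset_j)\big)
\qquad \text{and} \qquad
Q := \frac1n \sum_{j=1}^n e\big(N_{X_j}\big).
\end{align}
Thus $Q_{\zeta}$ equals $\zeta/n$ times the number of symbols seen $\zeta$ times. Given a transition point $\overline{\zeta} \geq 0$, we write $k := \overline{\zeta}+1$ throughout. The combined estimator of \citet{nakul} is
\begin{align*}
\Mhat = \Mhat(\tau;\overline{\zeta}) := \frac{\Mtil}{\|\Mtil\|_1},
\qquad \text{where} \qquad
\Mtil_{\zeta} :=
\begin{cases}
W_{\zeta} & \text{if } \zeta < k,\\
Q_{\zeta} & \text{if } \zeta \geq k.
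\end{cases}
\end{align*}

\section{Main results}\label{sec:results}

The following bound holds for every $n \geq 1$ and every finite state space.

\begin{theorem}\label{thm:main}
If $\tau \geq \tmix(n^{-5})$ and $\overline{\zeta} = \lfloor n^{1/3} \rfloor - 1$, then
\begin{align*}
\mathcal{R}_n\big(M^{\pi},\Mhat(\tau;\overline{\zeta})\big) \leq \frac{16\sqrt{\tau}}{n^{1/6}}.
\end{align*}
\end{theorem}

We make two comments on the statement. First, Theorem~1 of \citet{nakul} asserts the bound $C n^{-1/6}\sqrt{\tau\log(Cn)}$ for the same estimator and parameters. It follows from Theorem~\ref{thm:main} with $C = 16$.

Second, the hypothesis is only $\alpha$-mixing, and this calls for care. The first lemma in Appendix~A.3 of \citet{nakul} asserts that replacing $X_j$ by an independent draw from $\pi$ moves the law of $(X_j, X_{\Iset_j})$ by at most $3\mu\rho^{\tau}$ in total variation. The calculation there covers only product events, and the assertion can fail on large state spaces.\footnote{Take the stationary random walk on a $d$-regular expander with $m$ vertices, whose transition matrix has all nontrivial eigenvalues at most $\rho < 1$ in modulus. Then $\alpha(\tau) \leq \rho^{\tau}$. However, $X_{1+\tau}$ always lies among at most $d^{\tau}$ vertices determined by $X_1$, while an independent draw does so with probability at most $d^{\tau}/m$. The total variation distance thus tends to $1$ as $m \to \infty$ with $d$, $\rho$ and $\tau$ fixed.} We reuse that calculation for product events alone, in Eq.~\eqref{eq:product}, so our proof also closes this gap.

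The theorem rests on one proposition for each estimator. Both hold for all integers $\tau, k \geq 1$. They may depend on the size of the state space, because hashing will make that size polynomial in $n$.

\begin{proposition}\label{prop:plugin}
If $|\Xspace| \leq m$, then
\begin{align*}
\EE \sum_{\zeta \geq k} |Q_{\zeta} - M_{\zeta}| \leq \sqrt{\frac{2\tau + nm\,\alpha(\tau)}{k}}.
\end{align*}
\end{proposition}

\begin{proposition}\label{prop:wingit}
If $|\Xspace| \leq m$, then
\begin{align*}
\EE \sum_{\zeta < k} (W_{\zeta} - M_{\zeta})^2 \leq \frac{16k\tau}{n} + 6m^2k^3\alpha(\tau).
\end{align*}
\end{proposition}

\section{Proofs}\label{sec:proofs}

We first deduce the theorem from the propositions, and then prove each of them. We abbreviate $\alpha = \alpha(\tau)$.

\subsection{Proof of Theorem~\ref{thm:main}}

The hypotheses give $\alpha \leq n^{-5}$ and $n^{1/3}/2 \leq k \leq n^{1/3}$.

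\paragraph{Removing the normalization:}
Every $j \in [n]$ satisfies $N_{X_j}(\Iset_j) < k$ or $N_{X_j} \geq k$, and so contributes at least $1/n$ to $\|\Mtil\|_1$. Hence $\|\Mtil\|_1 \geq 1$, so that $\Mhat \leq \Mtil$ entrywise and
\begin{align}\label{eq:normalization}
\TV(M,\Mhat) = \sum_{\zeta} (\Mhat_{\zeta} - M_{\zeta})_+ \leq \|\Mtil - M\|_1.
\end{align}

\paragraph{Hashing the state space:}
Set $m = nk$, and let $h : \Xspace \to [m]$ be a uniformly random function, independent of the process. For each fixed $h$, the process $(h(X_t))_{t \geq 1}$ is stationary on $[m]$, and its mixing coefficient at lag $\tau$ is at most $\alpha$. Denote its estimand and estimators by $M^h, W^h, Q^h$ and $\Mtil^h$. The first three are obtained from Eqs.~\eqref{eq:target} and~\eqref{eq:estimators} by replacing each count $N_x(S)$ with $\#\{t \in S : h(X_t) = h(x)\}$.

This replacement changes a given count only if $h(X_t) = h(x)$ for some $t \in [n]$ with $X_t \neq x$. Conditionally on $X^n$, that has probability at most $n/m = 1/k$. Each of $M$, $W$ and $Q$ is a convex combination of basis vectors, so each moves by at most $2/k$ in expected $\ell_1$ norm. Therefore
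\begin{align}\label{eq:hash}
\EE\|\Mtil - M\|_1 \leq \frac{6}{k} + \EE\|\Mtil^h - M^h\|_1.
\end{align}

\paragraph{Applying the propositions:}
We have $nm\alpha \leq 1$ and $m^2k^3\alpha = n^2k^5\alpha \leq 1/n$. Condition on $h$. By Proposition~\ref{prop:plugin}, the coordinates $\zeta \geq k$ contribute at most $\sqrt{3\tau/k}$ to the last expectation in Eq.~\eqref{eq:hash}. By Proposition~\ref{prop:wingit} and the Cauchy--Schwarz inequality, the $k$ remaining coordinates contribute at most $\sqrt{k \cdot 22k\tau/n}$. Together with Eq.~\eqref{eq:normalization}, this gives
\begin{align*}
\mathcal{R}_n(M^{\pi},\Mhat)
\leq \frac{6}{k} + \sqrt{\frac{3\tau}{k}} + k\sqrt{\frac{22\tau}{n}}
\leq \big(6\sqrt{2} + \sqrt{6} + \sqrt{22}\big)\frac{\sqrt{\tau}}{n^{1/6}}
\leq \frac{16\sqrt{\tau}}{n^{1/6}},
\end{align*}
where the second step uses $1/k \leq 1/\sqrt{k} \leq \sqrt{2}\,n^{-1/6}$ and $k \leq n^{1/3}$. \qed

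\subsection{Proof of Proposition~\ref{prop:plugin}}

Let $\pihat_x = N_x/n$, so that $Q - M = \sum_x (\pihat_x - \pi_x)\,e(N_x)$. At most $n/k$ symbols have $N_x \geq k$, so the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_{\zeta \geq k} |Q_{\zeta} - M_{\zeta}| \leq \sum_{x : N_x \geq k} |\pihat_x - \pi_x| \leq \sqrt{\frac{n}{k}}\; \|\pihat - \pi\|_2.
\end{align*}
Moreover,
\begin{align*}
\EE\|\pihat - \pi\|_2^2 = \frac{1}{n^2} \sum_{i,j=1}^n \sum_{x \in \Xspace} \big( \PP(X_i = x, X_j = x) - \pi_x^2 \big) \leq \frac{2\tau}{n} + m\alpha.
\end{align*}
Indeed, the inner sum is at most $1$ for the fewer than $2\tau n$ pairs with $|i-j| < \tau$, and at most $m\alpha$ for all other pairs by Eq.~\eqref{eq:alpha}. Jensen's inequality finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:wingit}}

Write $\langle u,v \rangle := \sum_{\zeta<k} u_{\zeta}v_{\zeta}$, so that $\langle e(a),e(b) \rangle = \ind{a = b < k}$. Both $W$ and $M$ are convex combinations, with nonrandom weights, of vectors of the form $V = e(N_U(S))$. Here $S \subseteq [n]$ is a fixed set, and $U$ is either a fixed symbol or the observation $X_i$ at a fixed index $i$. Since the quantity to be bounded equals $\EE\langle W, W-M \rangle - \EE\langle M, W-M \rangle$, it suffices to show that every such $V$ satisfies
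\begin{align}\label{eq:claim}
\big| \EE\langle V, W - M \rangle \big| \leq \frac{8k\tau}{n} + 3m^2k^3\alpha.
\end{align}
Draw $J$ uniformly from $[n]$ and $Y$ from $\pi$, independently of each other and of the process, and define
\begin{align*}
p_1 &:= \PP\big( N_U(S) = N_{X_J}(\Iset_J) < k \big) = \EE\langle V,W \rangle, \\
p_2 &:= \PP\big( N_U(S \cap \Iset_J) = N_{X_J}(\Iset_J) < k \big), \\
p_3 &:= \PP\big( N_U(S \cap \Iset_J) = N_{Y}(\Iset_J) < k \big), \\
p_4 &:= \PP\big( N_U(S) = N_{Y}([n]) < k \big) = \EE\langle V,M \rangle.
\end{align*}
From one line to the next, we delete the window $\Dset_J$, swap $X_J$ for $Y$, and restore the window.

\paragraph{Deleting and restoring the window:}
Fix the trajectory, a symbol $x$ and a set $T \subseteq [n]$. Mark the first $k$ occurrences of $x$ in $T$, or all of them if there are fewer. If $\Dset_J$ contains no marked index, then
\begin{align*}
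N_x(T \cap \Iset_J) \wedge k = N_x(T) \wedge k.
\end{align*}
Each index lies in fewer than $2\tau$ windows, so this identity fails with probability at most $2k\tau/n$ over $J$. As $J$ is independent of $(X^n,Y)$, we may take $(x,T)$ to be $(U,S)$ or $(Y,[n])$. Whether $a = b < k$ holds depends only on $a \wedge k$ and $b \wedge k$, and so
\begin{align}\label{eq:delete}
|p_1 - p_2| \leq \frac{2k\tau}{n} \qquad \text{and} \qquad |p_3 - p_4| \leq \frac{4k\tau}{n}.
\end{align}

\paragraph{Swapping the symbol:}
With $E_{j,y} := \{ N_U(S \cap \Iset_j) = N_y(\Iset_j) < k \}$, we have
\begin{align}\label{eq:swap-sum}
p_2 - p_3 = \frac1n \sum_{j=1}^n \sum_{y \in \Xspace} \Big( \PP\big(E_{j,y} \cap \{X_j = y\}\big) - \pi_y\,\PP(E_{j,y}) \Big).
\end{align}
Each inner sum is a difference of two probabilities, and so lies in $[-1,1]$. If $U = X_i$, we use this trivial bound for the fewer than $2\tau$ indices $j$ with $i \in \Dset_j$.

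Fix any other $j$, and split $\Iset_j$ into $L = \{t \in [n] : t \leq j-\tau\}$ and $R = \{t \in [n] : t \geq j+\tau\}$. For $A \in \sigma(X_L)$ and $B \in \sigma(X_R)$, Eq.~\eqref{eq:alpha} shows that consecutive terms of the list
\begin{align*}
\PP(A \cap \{X_j = y\} \cap B), \qquad
\PP(A)\,\PP(\{X_j = y\} \cap B), \qquad
\pi_y\,\PP(A)\,\PP(B), \qquad
\pi_y\,\PP(A \cap B)
\end{align*}
differ by at most $\alpha$. (If $L$ or $R$ is empty, its $\sigma$-algebra is trivial and this remains true.) Hence
\begin{align}\label{eq:product}
\big| \PP(A \cap B \cap \{X_j = y\}) - \pi_y\,\PP(A \cap B) \big| \leq 3\alpha.
\end{align}
Now $E_{j,y}$ is the disjoint union, over $x \in \Xspace$ and integers $0 \leq a,b \leq \zeta < k$, of the at most $mk^3$ events
\begin{align*}
\{U = x\} \cap \big\{ N_x(S \cap L) = a,\ N_y(L) = b \big\} \cap \big\{ N_x(S \cap R) = \zeta - a,\ N_y(R) = \zeta - b \big\}.
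\end{align*}
By our choice of $j$, the variable $U$ is constant or is a coordinate of $X_L$ or of $X_R$. Each of these events therefore has the form $A \cap B$ required in Eq.~\eqref{eq:product}. Summing over the events and over $y$ bounds the inner sum in Eq.~\eqref{eq:swap-sum} by $3m^2k^3\alpha$ in absolute value. Thus
\begin{align}\label{eq:swap}
|p_2 - p_3| \leq \frac{2\tau}{n} + 3m^2k^3\alpha.
\end{align}
Adding the bounds~\eqref{eq:delete} and~\eqref{eq:swap} establishes claim~\eqref{eq:claim}, and with it the proposition. \qed

\section{Discussion}\label{sec:discussion}

We have shown that two second moments and a random hash suffice to bound the risk of the combined estimator by $16\,n^{-1/6}\sqrt{\tau}$. The proof uses only that the observations share the marginal $\pi$ and that $\alpha(\tau) \leq n^{-5}$ at the single lag $\tau$. Exponential decay serves only to make this lag logarithmic in $n$.

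The argument is short because it aims directly at the total risk. It does not recover the high-probability or distribution-adaptive bounds at individual frequencies that \citet{nakul} state along the way. It also leaves open their questions about rates in Kullback--Leibler divergence and about the sharpness of the dependence on the mixing time.

\end{document}
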